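# The Price of Causality in Online Estimation of Piecewise Polynomial Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baby and Wang (2020) showed that a sequence of bounded $k^{th}$ order Total Variation can be forecast from noisy observations with a dynamic regret that matches the batch minimax risk, up to logarithms and constants depending on $k$. We determine how close this match can be made. Under Gaussian noise, the ratio of the minimax dynamic regret to the batch minimax risk converges as the horizon grows, and for large $k$ its limit is
$$2k-\log k+O(1).$$
At every order the limit exceeds $\max\{1,k\}$ and is at most $2k+3$. Hence *no forecaster* attains batch performance, and the gap is unbounded in $k$. The same results hold for higher order Sobolev and Hölder classes. For Sobolev classes the limit is exactly $(2k+4)^{\frac{2k+2}{2k+3}}$, and a polynomial time policy attains it.

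## 1 Introduction

A trend can be estimated after a time series has been recorded, or forecast while the series arrives. For piecewise polynomial trends, the first task is solved at the optimal rate by wavelet shrinkage (Donoho and Johnstone, 1998) and trend filtering (Tibshirani, 2014). Baby and Wang (2020) sought a forecaster that does as well as these batch methods. Their policy Ada-VAW attains the batch rate up to logarithms, and their lower bound is the batch lower bound. This leaves open whether a better policy could close the gap entirely. We show that it cannot, and we compute the gap that remains.

We write $D^r$ for the discrete difference operator of order $r$, with $D=D^1$, and $\|\cdot\|_p$ for the $\ell_p$ norm. Logarithms are natural. We use the protocol of Baby and Wang (2020).

> 1. The agent fixes a strategy $\mathcal S$ for horizon $n$. The adversary then fixes $\theta\in\mathbb R^n$.
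> 2. In round $t$, the agent predicts $\mathcal S(t)$ from $y_1,\dots,y_{t-1}$ and then sees $y_t=\theta_t+\epsilon_t$.
> 3. The dynamic regret is $\mathbb E\sum_{t=1}^n(\mathcal S(t)-\theta_t)^2$.
>
> *Figure 1: Interaction protocol.*

**Sequence classes.** For an integer $k\ge0$ and $1\le p\le\infty$, let
$$\Theta_p=\Theta_{k,p}(n,C,B)=\{\theta\in\mathbb R^n:\ n^{k+1-1/p}\|D^{k+1}\theta\|_p\le C,\ \|\theta\|_\infty\le B\}.$$
Then $\Theta_\infty\subseteq\Theta_p\subseteq\Theta_1$. The cases $p=1,2,\infty$ are the bounded sequences in the Total Variation ball $TV^k(C)$, the Sobolev ball $\mathcal S^{k+1}(C/\sqrt n)$ and the Hölder ball $\mathcal H^{k+1}(C/n)$ of Baby and Wang (2020). Their common rate is
$$\rho_n=n^{\frac1{2k+3}}C^{\frac2{2k+3}}\sigma^{\frac{4k+4}{2k+3}},$$
where $\sigma^2$ is the noise variance.

**Price of causality.** Let $R^{\rm on}(K)$ be the minimax dynamic regret over $\theta\in K$. Let $R^{\rm batch}(K)$ be the minimax value of the same loss when every estimate may use all of $y_1,\dots,y_n$. We call
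$$\Pi_{k,p}=\lim_{n\to\infty}\frac{R^{\rm on}(\Theta_p)}{R^{\rm batch}(\Theta_p)}$$
the *price of causality*. The existence of this limit is part of our results.

## 2 Summary of results

**Assumptions.**

- (A1) The horizon $n$ is known.
- (A2) The noise variables are independent $N(0,\sigma^2)$, with $\sigma$ known.
- (A3) The parameters $k,p$ and $C,B,\sigma>0$ stay fixed as $n\to\infty$.

Gaussian noise is subgaussian, so our lower bounds apply to the model of Baby and Wang (2020). A fixed $C$ is the scaling obtained by sampling a fixed function on a finer and finer grid. Section 5 shows that $C$ and $k$ need not be known exactly.

**Our contributions.**

- We prove that $\Pi_{k,p}=2k-\log(k+1)+O(1)$, with an absolute constant in the error term (Theorem 2). To do so we find both the online and the batch minimax constant of $TV^k$ within a factor $1+O(1/k)$.
- We prove that $\max\{1,k\}<\Pi_{k,p}\le2k+3$ at every order, including the low orders used in practice (Theorem 3).
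- For Sobolev classes we give the exact constant and a policy that attains it (Theorem 4).

**Notes on key novelties.** Exact comparisons of filtering with smoothing traditionally rely on linear methods. On $TV^k$ these miss even the rate, and no closed form is known for the batch constant. We use three devices instead.

First, we cover the $TV^k$ ball by translates of a Sobolev ball of one order less, at an entropy cost whose constant does not depend on $k$. Second, the term $\log k$ comes from a frequency band of relative width $1/k$. We shift this band to frequency zero, which reduces the upper bound to the entropy of ordinary bounded variation and the lower bound to a small ball probability. Third, we superpose a prior that is hard online and a prior that is hard in batch. This compares the two constants without computing either.

## 3 Related Work

**Prediction of Bounded Variation sequences.** Baby and Wang (2019, 2020) obtained regret $\tilde O(\rho_n)$ for $k=0$ and for general $k$, respectively. Chatterjee and Goswami (2022) gave spatially adaptive guarantees. Baby and Wang (2023) and Wang, Zhao and Zhou (2026) treated more general losses under higher order variation. Rakhlin and Sridharan (2014) and Liautaud, Gaillard and Wintenberger (2025) treated online regression over Besov balls. These works concern rates. We know of no earlier lower bound for $TV^k$ that separates the online constant from the batch constant. Table 1 summarizes what we prove.

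*Table 1: The price of causality. The batch lower bound gives only the value 1.*

| Class | $k=0$ | $k=1$ | $k=2$ | $k=3$ | large $k$ |
|---|---|---|---|---|---|
| $TV^k$, Hölder | $(1,3]$ | $[1.35,5]$ | $[2.12,7]$ | $[3.12,9]$ | $2k-\log k+O(1)$ |
| Sobolev (rounded) | 2.52 | 4.19 | 5.94 | 7.74 | $2k-\log k+O(1)$ |

**Non-parametric Regression.** The batch Sobolev constant is due to Pinsker (1980) and, in regression, to Nussbaum (1985). Donoho and Johnstone (1998) characterized the asymptotic risk over Besov bodies, which determines the $TV^k$ risk up to constants. Entropy arguments as in Yang and Barron (1999) give cumulative risks of the right order without logarithms, so we do not claim the removal of logarithms as new. Related results for logarithmic loss include Xu and Liang (2010) on ellipsoids and Mourtada (2023) on general Gaussian models.

**Filtering and information.** In continuous time, Duncan (1970) identified the Bayes filtering error with mutual information, and No and Weissman (2013) identified minimax filtering regret with channel capacity. Our Lemma 7 is a discrete time version of these facts. Our Sobolev formula is what one gets by combining them with water-filling and Pinsker's theorem.

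Guo, Shamai and Verdú (2005) showed that, for a *fixed prior*, the filtering error is the smoothing error averaged over lower signal-to-noise ratios. This idea underlies our upper bound $2k+3$. It gives no matching minimax lower bound, because the least favorable prior changes with the signal-to-noise ratio. Our remedy in Theorem 3 is in the spirit of superposition coding (Cover, 1972).

## 4 Main results

Complete proofs are in the appendix.

### 4.1 Limitations of all forecasters

**Proposition 1** (Minimax constants). *The limits*
$$\kappa_{k,p}=\lim_{n\to\infty}\frac{R^{\rm on}(\Theta_p)}{\rho_n},\qquad \beta_{k,p}=\lim_{n\to\infty}\frac{R^{\rm batch}(\Theta_p)}{\rho_n}$$
*exist, lie in $(0,\infty)$, and do not depend on $C,B,\sigma$. In particular $\Pi_{k,p}=\kappa_{k,p}/\beta_{k,p}$.*

**Theorem 2** (Price of causality). *There is an absolute constant $c$ such that, for all $k\ge0$ and $1\le p\le\infty$,*
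$$|\pi\kappa_{k,p}-2k|\le c,\qquad \Big|\pi\beta_{k,p}-1-\frac{\log(k+1)}{2(k+1)}\Big|\le\frac c{k+1},$$
*and*
$$|\Pi_{k,p}-2k+\log(k+1)|\le c.$$

*Proof Sketch.* The proof has three steps.

1. Reduce the minimax regret to the capacity of a Gaussian channel with inputs in $\Theta_p$.
2. Bound the capacity and the batch risk from above on the largest class, $\Theta_1$.
3. Bound both from below on the smallest class, $\Theta_\infty$.

For intuition, take $\sigma=1$. About $N=\rho_n/\pi$ Fourier coefficients can exceed the noise level, and a batch estimator pays one unit for each. A forecaster pays the logarithm of each coefficient's signal-to-noise ratio. For the $j^{th}$ coefficient this ratio can be $(N/j)^{2k+2}$, whose logarithm averages to $2k+2$. The batch adversary can spend its whole budget near the cutoff $N$. This raises its cutoff by a factor of about $k^{1/(2k)}$ and produces the term $-\log k$. ∎

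Theorem 2 is informative for large $k$. The next result covers every order.

**Theorem 3** (Every order). *For all $k\ge0$ and $1\le p\le\infty$, we have $\max\{1,k\}<\Pi_{k,p}\le2k+3$. Moreover,*
$$\Pi_{k,p}\ \ge\ \sup_{0<w<1}\ \frac{1-(1-w)^{2k+1}}{w^{(2k+1)/(2k+3)}}.\tag{1}$$

**Remark** (Cost of spatial inhomogeneity). By Theorem 2, the $TV^k$ ball is harder than the Hölder ball inside it by a factor of only $1+O(1/k)$, both online and in batch. Linear forecasters lose a power of $n$ between the same two classes (Baby and Wang, 2020, Proposition 2).

### 4.2 Policy

For Sobolev classes the optimal constant is attained by a Gaussian predictor. For a symmetric matrix $\Gamma$, let $\min(\Gamma,I)$ be the matrix obtained by capping its eigenvalues at one.

> **Water-filling forecaster.** Inputs: $n,k,C,\sigma$.
>
> 1. Let $J$ be the integer nearest to $\frac1{2\pi}\Big(\frac{\pi(2k+3)}{2k+2}\cdot\frac{nC^2}{\sigma^2}\Big)^{1/(2k+3)}$.
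> 2. Set $\Gamma=(2\sin(\pi J/n))^{-(2k+2)}(D^{k+1})^\top D^{k+1}+I/n$ and $W=\min(\Gamma,I)$.
> 3. For $t\le\log n$, predict $0$.
> 4. For $t>\log n$, predict the conditional mean of $y_t$ given $y_1,\dots,y_{t-1}$ under the working model $y\sim N(0,\sigma^2W^{-1})$.

One eigendecomposition and one Cholesky factorization give all the prediction weights, so the policy runs in polynomial time.

### 4.3 Performance Guarantees

**Theorem 4.** *The water-filling forecaster has dynamic regret at most $(\kappa_{k,2}+o(1))\rho_n$ on $\Theta_2$, and*
$$\kappa_{k,2}=(2k+3)^{\frac1{2k+3}}\Big(\frac{2k+2}{\pi}\Big)^{\frac{2k+2}{2k+3}},\qquad \Pi_{k,2}=(2k+4)^{\frac{2k+2}{2k+3}}.$$

**Remark** (Other noise and other classes). The policy is linear, so its guarantee holds for any centered independent noise of variance at most $\sigma^2$. By Theorem 2, it is within a factor $1+O(1/k)$ of optimal on the Hölder class. For $p<2$ our optimal forecaster comes from a minimax theorem, and we make no claim about its run-time.

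## 5 Extensions

Ada-VAW adapts to the radius, and its meta-policy adapts to low orders $k$. Such adaptation costs nothing even in the leading constant.

**Proposition 5** (Adaptive optimality). *Fix $B$, $\sigma$, a finite set of pairs $(k,p)$, and a compact interval of positive radii $C$. There is a single forecaster with dynamic regret at most $(\kappa_{k,p}+o(1))\rho_n$ on each of the corresponding classes $\Theta_{k,p}(n,C,B)$.*

## 6 Conclusion

Forecasting a $TV^k$ trend costs $2k-\log k+O(1)$ times as much as estimating it in batch, and no improvement of Ada-VAW can remove this factor. The exact value of $\Pi_{k,1}$ at small $k$ remains open. So does the design of a practical forecaster that attains it.

## References

- D. Baby and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
- D. Baby and Y.-X. Wang (2020). Adaptive online estimation of piecewise polynomial trends. arXiv:2010.00073.
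- D. Baby and Y.-X. Wang (2023). Second order path variationals in non-stationary online learning. *AISTATS*.
- M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- S. Chatterjee and S. Goswami (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.
- M. Costa (1985). A new entropy power inequality. *IEEE Trans. Inf. Theory* 31.
- T. Cover (1972). Broadcast channels. *IEEE Trans. Inf. Theory* 18.
- D. Donoho and I. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
- T. Duncan (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.
- K. Fan (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
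- D. Guo, Y. Wu, S. Shamai and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- P. Liautaud, P. Gaillard and O. Wintenberger (2025). Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741.
- J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.
- A. No and T. Weissman (2013). Minimax filtering via relations between information and estimation. arXiv:1301.5096.
- M. Nussbaum (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13.
- M. Pinsker (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Probl. Inf. Transm.* 16.
- A. Rakhlin and K. Sridharan (2014). Online nonparametric regression. arXiv:1402.2594.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
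- R. Tibshirani (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- X. Xu and F. Liang (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* 16.
- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## A Background

By rescaling we take $\sigma=1$. Put
$$m=k+1,\qquad a=\frac1{2m+1},\qquad \rho=(nC^2)^a.$$
The letter $c$ denotes positive *absolute* constants, which may change between occurrences. The symbols $O,o,\Omega,\sim$ refer to $n\to\infty$ and may depend on the fixed parameters. We always take $n$ large enough. Unmarked norms are Euclidean.

### A.1 Information and estimation

Let $X$ be a square integrable random vector, $Z$ an independent standard Gaussian vector, and $Y_\gamma=\sqrt\gamma X+Z$. Define
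$$\mathcal I_X(\gamma)=2I(X;Y_\gamma),\qquad \mathcal M_X(\gamma)=\mathbb E\|X-\mathbb E[X|Y_\gamma]\|^2,\qquad \mathcal I(K)=\sup_{X\in K}\mathcal I_X(1).$$
Note that $\mathcal I_X(\gamma)=\mathcal I_{\sqrt\gamma X}(1)$ and $\gamma\mathcal M_X(\gamma)=\mathcal M_{\sqrt\gamma X}(1)$. We use the following known facts.

**(F1)** (Guo et al., 2005.) We have $\mathcal I_X(\gamma)=\int_0^\gamma\mathcal M_X$, and $\mathcal M_X$ is nonincreasing. So $\mathcal I_X$ is concave, and for $0\le\gamma<1$,
$$(1-\gamma)\mathcal M_X(1)\le\mathcal I_X(1)-\mathcal I_X(\gamma)\le(1-\gamma)\mathcal M_X(\gamma).\tag{2}$$

**(F2)** (Guo et al., 2011.) For bounded scalar $X$, $\mathcal M_X'(\gamma)=-\mathbb E[\operatorname{Var}(X|Y_\gamma)^2]$.

**(F3)** (Costa, 1985.) The differential entropy $h(X+\sqrt tZ)$ is concave in $t>0$.

**(F4)** If $X$ lies in a subspace of dimension $d$, then $\mathcal I_X(1)\le d\log(1+\mathbb E\|X\|^2/d)\le\mathbb E\|X\|^2$. Conditioning on a variable with $M$ values lowers $\mathcal I_X(1)$ by at most $2\log M$ on average.

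**(F5)** Over a compact parameter set, the online and batch minimax values equal the suprema of the corresponding Bayes values. In particular $R^{\rm batch}(K)=\sup_{X\in K}\mathcal M_X(1)$. The equality persists if a bounded function of the parameter is subtracted from the risk.

Fact (F5) is an instance of the minimax theorem of Fan (1953). Rules with values in a fixed large cube form a convex, weakly compact subset of Gaussian $L^2$. The Bayes risk is convex and weakly lower semicontinuous in the rule, and linear in a finitely supported prior.

### A.2 Entropy and Gaussian measure

**(F6)** (Birman and Solomjak, 1967, applied to step functions.) Let $L\ge1$. Every subset of $\{v\in\mathbb C^n:\|v\|_\infty\le V,\ \|Dv\|_1\le V\}$ contains a net of radius $V\sqrt n/L$ with at most $e^{cL}$ points.

**(F7)** (Royen, 2014.) For a centered Gaussian measure $P$ and closed symmetric convex sets $E_i$, we have $P(\bigcap_iE_i)\ge\prod_iP(E_i)$.

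### A.3 Differences and Fourier coordinates

Every $\theta$ is the sum of a polynomial of degree at most $k$ and a sequence $\theta^0$ whose first $m$ entries vanish. Repeated summation gives
$$\|\theta^0\|_\infty\le\|D\theta^0\|_1\le n^k\|D^m\theta\|_1.\tag{3}$$
For $\theta\in\Theta_1$, the polynomial is bounded by $B+C$ and has at most $m$ monotone runs. Hence $\|D\theta\|_1=O(1)$ uniformly on $\Theta_1$.

Let $\Delta$ be the circular forward difference, so that $D^rx$ consists of the first $n-r$ entries of $\Delta^rx$. Its eigenvectors are $e_j(t)=n^{-1/2}e^{2\pi ijt/n}$. The eigenvalues are $\zeta_j=e^{2\pi ij/n}-1$, with moduli $s_j=2|\sin(\pi j/n)|$. We write $\hat x_j$ for the coefficients of $x$ in this basis. Let $F_J$ be the space of real sequences with frequencies $\pm1,\dots,\pm J$. Its dimension is $N=2J$.

For fixed $u>0$, the *cutoff at level $u$* is the integer $J$ nearest to $\frac\rho{2\pi}(\pi/u)^a$. Since $s_J\sim\pi N/n$, it satisfies
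$$N\sim\frac\rho\pi\Big(\frac\pi u\Big)^a,\qquad C^2n^{1-2m}s_J^{-2m}\sim uN.\tag{4}$$

Our Gaussian priors on $F_J$ have the form
$$X_\tau=\sqrt2\,\operatorname{Re}\sum_{j=1}^J\tau_j\xi_je_j,$$
where the real and imaginary parts of the $\xi_j$ are independent standard normals. The covariance $\Sigma$ of $X_\tau$ on $F_J$ has each eigenvalue $\tau_j^2$ twice. We put $\alpha_j=\tau_j(s_j/s_J)^m$, so that $\alpha_j=(1+o(1))\tau_j(j/J)^m$ uniformly in $j\le J$.

We will always have $\tau_j\le e(J/j)^m$. Each coordinate of $X_\tau$ then has variance $O(J^{2m}/n)=O(1/\rho)$, and so
$$\mathbb P(\|X_\tau\|_\infty>B)\le2ne^{-\Omega(\rho)}.\tag{5}$$

## B Analysis

### B.1 Connecting dynamic regret and mutual information

**Lemma 6** (stability). *For arbitrarily dependent $X_1,X_2$,*
$$\sqrt{\mathcal I_{X_1+X_2}(\gamma)}\le\sqrt{\mathcal I_{X_1}(\gamma)}+\sqrt{\mathcal I_{X_2}(\gamma)}.\tag{6}$$
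*Further, let $K$ be compact, convex and symmetric, and let $X'\in K$. Suppose that $\mathcal I_X(1)\le H$ and $\mathcal I_{X-X'}(1)\le\eta^4H$ with $0<\eta<1$. Then*
$$\mathcal I(K)\ge\mathcal I_X(1)-3\eta H,\qquad R^{\rm batch}(K)\ge\mathcal M_X(1)-7\eta H.$$

*Proof.* Split the noise into independent parts of variances $\lambda$ and $1-\lambda$, and add one part to each $\sqrt\gamma X_i$. The original output is the sum of these two outputs. The information in two parallel channels is at most the sum of their informations. Data processing and concavity therefore give
$$\mathcal I_{X_1+X_2}(\gamma)\le\mathcal I_{X_1}\Big(\frac\gamma\lambda\Big)+\mathcal I_{X_2}\Big(\frac\gamma{1-\lambda}\Big)\le\frac{\mathcal I_{X_1}(\gamma)}\lambda+\frac{\mathcal I_{X_2}(\gamma)}{1-\lambda}.$$
Optimizing over $\lambda$ proves (6).

By (6), $|\mathcal I_X(\gamma)-\mathcal I_{X'}(\gamma)|\le3\eta^2H$ for all $\gamma\le1$. This proves the bound on $\mathcal I(K)$. By (2),
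$$\mathcal M_{X'}(1-\eta)\ge\frac{\mathcal I_{X'}(1)-\mathcal I_{X'}(1-\eta)}\eta\ge\mathcal M_X(1)-6\eta H.$$
Since $\sqrt{1-\eta}\,X'\in K$, we have $R^{\rm batch}(K)\ge(1-\eta)\mathcal M_{X'}(1-\eta)$. Finally use $\mathcal M_X(1)\le\mathcal I_X(1)\le H$. ∎

**Lemma 7** (regret and capacity). *Let $K_1,\dots,K_r$ be a fixed list of classes $\Theta_{k,p}(n,C,B)$ with a common $B$. Then $R^{\rm on}(K_i)\ge\mathcal I(K_i)$. Conversely, a single forecaster has regret at most $(1+o(1))\mathcal I(K_i)+O(\log^4n)$ on every $K_i$.*

*Proof.* Let $\xi\in[-B,B]$ be a random variable, and fix $z\in[-B,B]$ and $\delta\in(0,1)$. The conditional variance $\operatorname{Var}(\xi|Y_\gamma)$ is at most $B^2$. It is also at most $\delta^2+4B^2\,\mathbb P(|\xi-z|>\delta\,|\,Y_\gamma)$. By (F2),
$$-\mathcal M_\xi'(\gamma)\le\delta^2\operatorname{Var}\xi+4B^4\,\mathbb P(|\xi-z|>\delta).$$
Since $\mathcal M_\xi(1)\le\mathcal I_\xi(1)\le\mathcal M_\xi(0)=\operatorname{Var}\xi$, we obtain
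$$(1-\delta^2)\operatorname{Var}\xi-4B^4\,\mathbb P(|\xi-z|>\delta)\le\mathcal I_\xi(1)\le\operatorname{Var}\xi.\tag{7}$$

Take $\delta=1/\log n$ and $\ell=\lceil8\log^3n\rceil$. Let $z_t$ be the average of the previous $\ell$ observations, clipped to $[-B,B]$, with $z_t=0$ for $t\le\ell$. The absolute biases of the unclipped averages sum to at most $\ell\|D\theta\|_1$. So at most $2\ell\|D\theta\|_1/\delta$ of them exceed $\delta/2$. The noise in an average exceeds $\delta/2$ in absolute value with probability at most $2/n$. Hence, uniformly on all the classes,
$$\sum_t\mathbb P(|\theta_t-z_t|>\delta)=O(\log^4n).$$

Now let $\theta=X$ be random. Its online Bayes risk is $\mathcal B=\sum_t\mathbb E\operatorname{Var}(X_t|y_{<t})$. The chain rule gives $\mathcal I_X(1)=2\sum_tI(X_t;y_t|y_{<t})$. Applying (7) conditionally on $y_{<t}$, with $z=z_t$, yields
$$(1-\delta^2)\mathcal B-O(\log^4n)\le\mathcal I_X(1)\le\mathcal B.$$
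The right inequality proves the first claim.

For any prior on pairs $(i,X)$ with $X\in K_i$, fact (F4) gives $\mathcal I_X(1)\le\mathbb E\,\mathcal I(K_i)+2\log r$. Thus $\mathcal B-(1-\delta^2)^{-1}\mathbb E\,\mathcal I(K_i)\le O(\log^4n)$ for every such prior. The second claim follows from (F5). ∎

### B.2 Upper bounds for the Total Variation class

**Lemma 8** (ellipsoids). *Let $r\ge0$, $1\le J<n/2$ and $N=2J$. Put $\Gamma=s_J^{-2r}(D^r)^\top D^r+I/n$ and $W=\min(\Gamma,I)$. If $f\ge0$ is nonincreasing and vanishes on $[1,\infty)$, then*
$$\operatorname{tr}f(\Gamma)\le(r+1)f(1/n)+N\int_0^1f(x^{2r})\,dx.\tag{8}$$
*For every $x\in\mathbb R^n$,*
$$2\,\mathrm{KL}\big(N(x,I)\,\|\,N(0,W^{-1})\big)\le s_J^{-2r}\|D^rx\|^2+\|x\|_\infty^2+\frac{4r^2}{2r+1}N+(r+1)\log n.\tag{9}$$
*Consequently, $\mathcal I_X(1)$ is at most the expectation of the right side of (9) at $x=X$.*

*Proof.* Replacing $D^r$ by $\Delta^r$ adds to $\Gamma$ a positive semidefinite matrix of rank at most $r$. By eigenvalue interlacing, this lowers $\operatorname{tr}f(\Gamma)$ by at most $rf(1/n)$. The new eigenvalues are $(s_j/s_J)^{2r}+1/n$ for $-n/2<j\le n/2$. Frequency zero contributes at most $f(1/n)$, and frequencies $|j|>J$ contribute nothing. For the others, $s_j/s_J\ge|j|/J$. Comparing the sum with an integral gives (8).

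The left side of (9) equals $x^\top Wx+\operatorname{tr}(W-I-\log W)$. Use $W\preceq\Gamma$, and apply (8) with $f(x)=x-1-\log x$ on $(0,1]$. The last claim holds because mutual information is at most the average divergence from any fixed output law. ∎

**Lemma 9** (capacity control). $\mathcal I(\Theta_1)\le(2k+c)\rho/\pi$.

*Proof.* Use the cutoff at level $u=\pi$, so that $N\sim\rho/\pi$. Let $X\in\Theta_1$. By (F4), the polynomial part of $X$ has information $O(\log n)$. By (6), it suffices to bound $\mathcal I_{X^0}(1)$.

The vector $D^kX^0$ starts at zero and has variation at most $V=Cn^{-k}$. By (F6), there is a function $\nu$ of $X$ with at most $e^{cN}$ values such that
$$\|D^k(X^0-\nu)\|\le V\sqrt n/N.$$
Each value has the form $\theta^0$ with $\theta\in\Theta_1$, so $\|X^0-\nu\|_\infty\le2C$ by (3). Condition on $\nu$ and apply Lemma 8, with $r=k$, to $X^0-\nu$. This gives
$$\mathcal I_{X^0}(1)\le cN+2kN+s_J^{-2k}V^2n/N^2+O(\log n).$$
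The third term equals $(ns_J/N)^2\,C^2n^{1-2m}s_J^{-2m}$, which is $(\pi^3+o(1))N$ by (4). ∎

**Lemma 10** (batch risk control). $R^{\rm batch}(\Theta_1)\le(1+c/m)(\pi m)^a\rho/\pi$.

*Proof.* Use the cutoff at level $u=1/m$, and put $L=N/m$ and $V=Cn^{-k}$. Let $P$ project onto the orthogonal complement of the span of $F_J$ and the polynomials of degree at most $m$. We first show that $P\Theta_1$ has a net of squared radius $cL$ with at most $e^{cL}$ points.

Given $\theta\in\mathbb R^n$, let $g$ be $D^m\theta$ followed by $m$ zeros. The $m^{th}$ circular difference of $\sum_{j\ne0}\zeta_j^{-m}\hat g_je_j$ is $g$ minus its mean. This sequence therefore differs from $\theta$ by a polynomial of degree at most $m$, and
$$\|P\theta\|^2\le2\sum_{1\le j\le n/2-J}s_{J+j}^{-2m}|\hat g_{J+j}|^2.$$

Now shift frequency $J$ to zero. Let $g^\circ_t=g_te^{-2\pi iJt/n}$. Define $v=v(\theta)$ by $v_1=0$ and $\Delta v=g^\circ-\operatorname{mean}(g^\circ)$. The map $\theta\mapsto v$ is linear, and for $j$ in the range above,
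$$|\hat g_{J+j}|=s_j|\hat v_j|\le\frac{2\pi j}n|\hat v_j|.$$
For $J\le n/4$, the chord of $\sin(\pi x)$ between $J/n$ and $1/2$ has slope at least one. Concavity gives $s_{J+j}/s_J\ge1+j/(\pi J)$. By Bernoulli's inequality, $(s_{J+j}/s_J)^m\ge mj/(\pi J)$. Combining these bounds,
$$\|P\theta\|\le c\,s_J^{-m}\frac Ln\|v(\theta)\|\qquad\text{for all }\theta\in\mathbb R^n.$$

For $\theta\in\Theta_1$, both $\|v\|_\infty$ and $\|Dv\|_1$ are at most $2V$. Apply (F6) to $v(\Theta_1)$, and apply the last display to differences of elements of $\Theta_1$. We obtain a net of $P\Theta_1$ with at most $e^{cL}$ points. By (4), its squared radius is
$$\varepsilon^2\le c\,s_J^{-2m}V^2/n\le cL.$$

Estimate $\theta$ by $(I-P)y+\hat\nu$, where $\hat\nu$ is the net point nearest to $Py$. Let $\nu_0$ be a net point within $\varepsilon$ of $P\theta$. Expanding $\|Py-\hat\nu\|^2\le\|Py-\nu_0\|^2$ gives
$$\|\hat\nu-\nu_0\|\le2\varepsilon+2\max_{\nu\ne\nu_0}\frac{|\langle y-\theta,\nu-\nu_0\rangle|}{\|\nu-\nu_0\|}.$$
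The maximum is over at most $e^{cL}$ absolute standard normals, so its second moment is at most $cL$. The total risk is at most $N+m+1+cL$. Now use (4). ∎

### B.3 Lower bounds for the Hölder class

**Lemma 11** (conditioned Gaussians). *Let $X$ have the law $N(0,\Sigma)$ on $\mathbb R^N$, with $\Sigma\succ0$, conditioned on a set of probability $P_0>0$. Then*
$$\mathcal I_X(1)\ge\log\det\Sigma-N-2\log(1/P_0),\qquad \mathcal M_X(1)\ge N-\operatorname{tr}\Sigma^{-1}-2\log(1/P_0).$$

*Proof.* From the density of $X$,
$$2h(X)=\log\det(2\pi\Sigma)+\mathbb E[X^\top\Sigma^{-1}X]-2\log(1/P_0).$$
The first claim follows from $\mathcal I_X(1)=2h(X+Z)-N\log(2\pi e)$ and $h(X+Z)\ge h(X)$.

Bounding $h(X+Z)$ by its cross entropy against $N(0,\Sigma)$ gives
$$2h(X+Z)-2h(X)\le\operatorname{tr}\Sigma^{-1}+2\log(1/P_0).$$
Consider the function $2h(X+\sqrt tZ)=\mathcal I_X(1/t)+N\log(2\pi et)$. It is concave by (F3), and it is at least $2h(X)$ for all $t>0$. Its derivative at $t=1$ is therefore at most $2h(X+Z)-2h(X)$. By (F1), this derivative equals $N-\mathcal M_X(1)$. ∎

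**Lemma 12** (hard Hölder priors). *There is an absolute constant $u_0$ with the following properties.*

1. *For the cutoff at level $u_0$, some $X\in\Theta_\infty\cap F_J$ has $\mathcal I_X(1)\ge2mN$.*
2. *For the cutoff at level $u_0/m$, some $X\in\Theta_\infty\cap F_J$ has $\mathcal M_X(1)\ge(1-2/m)N$.*

*Proof.* We first bound $P_0=\mathbb P(X_\tau\in\Theta_\infty)$ from below for the cutoff at a general level $u$. Define
$$G(x)=s_J^{-m}\sum_{j=1}^J\tau_j\xi_j\zeta_j^me^{2\pi i(j-J)x},\qquad x\in[0,1].$$
Then $\|D^mX_\tau\|_\infty^2\le(2/n)s_J^{2m}\sup|G|^2$.

Split $[0,1]$ into $L$ equal intervals. On each interval $Q$,
$$\sup_Q|G|^2\le2L\int_Q|G|^2+\frac2L\int_Q|G'|^2.$$
The right side has expectation $4S$, where
$$S=\sum_{j=1}^J\alpha_j^2\Big(1+\frac{4\pi^2(J-j)^2}{L^2}\Big).$$
By Markov's inequality, each event $\{\sup_Q|G|^2\le8S\}$ has probability at least $1/2$. So does $\{\|X_\tau\|_\infty\le B\}$, by (5). These events are closed, convex and symmetric in $(\xi_j)$. Thus (F7) and (4) give
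$$16S\le uN/2\quad\Longrightarrow\quad P_0\ge2^{-L-1}.\tag{10}$$
In both parts, $X$ is $X_\tau$ conditioned on $\Theta_\infty$, and we apply Lemma 11 in $F_J$.

For part 1, take $\tau_j=e(J/j)^m$ and $L=J$. Then $S\le cN$, so (10) applies when $u_0$ is large enough. Stirling's formula gives $\log\det\Sigma=(2m+2+o(1))N$. Hence
$$\mathcal I_X(1)\ge(2m+1-\log2-o(1))N\ge2mN.$$

For part 2, take $\tau_j^2=(J/j)^m$ and $L=\lceil J/m\rceil$. Then
$$S\sim J\int_0^1x^m\big(1+4\pi^2m^2(1-x)^2\big)dx=J\Big(\frac1{m+1}+\frac{8\pi^2m^2}{(m+1)(m+2)(m+3)}\Big)\le\frac{cN}m.$$
So (10) applies at level $u_0/m$ when $u_0$ is large enough. Since $\operatorname{tr}\Sigma^{-1}\sim N/(m+1)$,
$$\mathcal M_X(1)\ge\Big(1-\frac1{m+1}-\frac{\log2}m-o(1)\Big)N\ge\Big(1-\frac2m\Big)N.\qquad∎$$

### B.4 Existence of the minimax constants

*Proof of Proposition 1.* Let $\Phi$ be either $\mathcal I$ or $R^{\rm batch}$. Fix $k,p$ and two pairs $(C,B)$, $(C',B')$. Put
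$$\phi_n=\Phi(\Theta_{k,p}(n,C,B))/(nC^2)^a,$$
and define $\phi'_n$ likewise from $(C',B')$. Both sequences are bounded, by Lemmas 9 and 10. We claim that
$$\phi'_{n'}\ge\phi_n-O(n^{-a/5})\qquad\text{uniformly for }n^2\le n'\le n^4.\tag{11}$$
To prove this we stretch independent hard instances of length $n$ and join them.

*Step 1: independent copies.* Set
$$\ell=\big\lceil(C/C')^{2a}(n'/n)^{1-a}\big\rceil,\qquad q=\Big\lfloor\frac{n'-m}{n\ell}\Big\rfloor.$$
Then $q=\Omega(n^a)$, and
$$q=(1+O(n^{-a}))\frac{(n'C'^2)^a}{\rho},\qquad Cn^{-m}\ell^{-m-1/2}\le C'(n')^{-m}.\tag{12}$$
Let $x^{(1)},\dots,x^{(q)}$ be independent draws from a prior on $\Theta_{k,p}(n,C,B)$ whose value, $\mathcal I(1)$ or $\mathcal M(1)$ as appropriate, is within one of $\Phi$. We may take the prior symmetric, since multiplying by an independent random sign decreases neither value.

Let $U$ be the isometry that repeats each entry $\ell$ times and divides by $\sqrt\ell$. Let $X\in\mathbb R^{n'}$ be the concatenation of the $Ux^{(i)}$, followed by zeros. Then $\mathcal I_X=q\,\mathcal I_{x^{(1)}}$ and $\mathcal M_X=q\,\mathcal M_{x^{(1)}}$. By Lemma 9, $\mathcal I_X(1)=O(q\rho)$.

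*Step 2: smoothing.* Extend each $x^{(i)}$ by $m$ entries so that the new $m^{th}$ differences vanish. The extension $\bar x^{(i)}$ still has $\|D\bar x^{(i)}\|_1=O(1)$. Let $A$ be the forward moving average of length $\ell$, and put $z^{(i)}=A^mU\bar x^{(i)}\in\mathbb R^{n\ell+m}$. Since $DAU=\ell^{-1}UD$,
$$D^mz^{(i)}=\ell^{-m}UD^m\bar x^{(i)}\in\mathbb R^{n\ell}.$$
Each entry of $\sqrt\ell\,z^{(i)}$ in the $j^{th}$ group of $\ell$ entries is a convex combination of $\bar x^{(i)}_j,\dots,\bar x^{(i)}_{j+m}$. So the first $n\ell$ entries of $z^{(i)}$ are within Euclidean distance $m\|D\bar x^{(i)}\|=O(1)$ of $Ux^{(i)}$.

*Step 3: joining.* Define $X'\in\mathbb R^{n'}$ by requiring that its first $m$ entries vanish and that $D^mX'$ is the concatenation of the $D^mz^{(i)}$, followed by zeros. By (12),
$$\|D^mX'\|_p\le(q\ell n)^{1/p}\,Cn^{-m}\ell^{-m-1/2}\le C'(n')^{1/p-m}.$$
By (3) and (12), each block contributes at most $C'/q$ in absolute value to any coordinate of $X'$. These contributions are independent and symmetric. Hoeffding's inequality gives $\mathbb P(\|X'\|_\infty>B')\le2n'e^{-\Omega(q)}$. Therefore $X''=X'\mathbf 1\{\|X'\|_\infty\le B'\}$ lies in $\Theta_{k,p}(n',C',B')$, and $\mathbb E\|X'-X''\|^2=o(1)$.

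*Step 4: comparison.* On block $i$, the sequence $X'-z^{(i)}$ is a polynomial of degree at most $k$. After the last block, $X'$ itself is such a polynomial. Hence $X-X''$ is the sum of two vectors. One has second moment $O(q)$. The other has squared norm $O(n')$ and lies in a fixed subspace of dimension at most $m(q+1)$. By (F4) and (6), $\mathcal I_{X-X''}(1)=O(q\log n)$.

Apply Lemma 6 with $H$ of order $q\rho$ and $\eta$ of order $(\log n/\rho)^{1/4}$. Together with (12), this proves (11).

*Step 5: iteration.* Any $n'\ge n^2$ is reached by a chain $n,n^2,n^4,\dots,n^{2^j},n'$ whose steps are all covered by (11). Use $(C,B)$ at every point of the chain except the last. The errors sum to $O(n^{-a/5})$, so $\liminf\phi'_n\ge\limsup\phi_n$. Exchanging the two pairs shows that both sequences converge to the same limit.

By Lemma 7, the limit for $\mathcal I$ is also the limit for $R^{\rm on}$. It is positive by Lemma 12.

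It remains to show that $\beta=\beta_{k,p}$ is positive. Write $K=\Theta_p$ and $\kappa=\kappa_{k,p}$. Since $tK=\Theta_{k,p}(n,tC,tB)$, we have shown that
$$\mathcal I(tK)/\rho\to t^{2a}\kappa,\qquad R^{\rm batch}(tK)/\rho\to t^{2a}\beta\qquad(t>0).\tag{13}$$
The right inequality in (2) gives
$$\mathcal I(K)\le\mathcal I(\sqrt\gamma K)+\frac{1-\gamma}\gamma R^{\rm batch}(\sqrt\gamma K).$$
Thus $(1-\gamma^a)\kappa\le(1-\gamma)\gamma^{a-1}\beta$. Letting $\gamma\uparrow1$ yields
$$\kappa\le(2k+3)\beta,\tag{14}$$
so $\beta>0$. ∎

### B.5 Bounding the price of causality

*Proof of Theorem 3.* The upper bound is (14).

For (1), take independent $X_1\in(1-w)K$ and $X_2\in wK$. By convexity, $X=X_1+X_2\in K$. Revealing one summand shows that $\mathcal I_X\ge\mathcal I_{X_1}$ and $\mathcal M_X\ge\mathcal M_{X_2}$. The left inequality in (2) then gives
$$\mathcal I(K)\ge\mathcal I_{X_1}(\gamma)+(1-\gamma)\mathcal M_{X_2}(1).$$
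Optimize the two priors separately and use (13):
$$\kappa\ge\big((1-w)^2\gamma\big)^a\kappa+(1-\gamma)w^{2a}\beta.$$
With $\gamma=(1-w)^{2k+1}$, the coefficient of $\kappa$ on the right is $1-w$. Rearranging proves (1).

For $k=1,2,3$, the choices $w=0.4,\,0.2,\,0.1$ give values above $1.35,\,2.12,\,3.12$ respectively. For $k\ge4$, put $s=2k+1$ and $w=1/(2s)$. Then (1) is at least
$$2(1-e^{-1/2})(2s)^{-2/(s+2)}\cdot s.$$
The coefficient of $s$ is increasing for $s\ge9$. It exceeds $0.46$ at $s=9$, which settles $k=4,5$. It exceeds $1/2$ at $s=13$, which settles $k\ge6$. Hence $\Pi_{k,p}>k$ for all $k\ge1$.

It remains to show that $\Pi_{0,p}>1$. Let $X_1\in wK\cap F_J$ be the prior from part 1 of Lemma 12. Then $\mathcal I_{X_1}(1)\ge2N$ and $N\sim c\,w^{2/3}\rho$. Let $X_2\in(1-w)K$ be independent of $X_1$, and let $P$ project onto $F_J^\perp$. For $Y=X_1+X_2+Z$, the chain rule gives
$$\mathcal I(K)\ge2I(X_1;Y|X_2)+2I(X_2;PY)\ge2N+\mathcal M_{PX_2}(1).$$
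The supremum of the last term over $X_2$ is $R^{\rm batch}((1-w)PK)$. This is at least $R^{\rm batch}((1-w)K)-N$, because the component in $F_J$ can be estimated with risk $N$. By (13),
$$\kappa\ge c\,w^{2/3}+(1-w)^{2/3}\beta,$$
and the right side exceeds $\beta$ for small $w$. ∎

*Proof of Theorem 2.* Since $\Theta_\infty\subseteq\Theta_p\subseteq\Theta_1$, Lemmas 7, 9, 10 and 12, together with (4), give
$$2m\Big(\frac\pi{u_0}\Big)^a\le\pi\kappa_{k,p}\le2k+c,$$
$$\Big(1-\frac2m\Big)\Big(\frac{\pi m}{u_0}\Big)^a\le\pi\beta_{k,p}\le\Big(1+\frac cm\Big)(\pi m)^a.$$
A positive absolute constant raised to the power $a$ is within $c/m$ of one. Also $m^a$ is within $c/m$ of $1+\frac{\log m}{2m}$. This proves the first two claims. Dividing them proves the third for all $k$ above an absolute constant. Theorem 3 covers the remaining $k$. ∎

### B.6 Sobolev classes and adaptivity

*Proof of Theorem 4.* Put
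$$u_1=\frac{2m}{2m+1},\qquad u_2=\frac m{(m+1)(2m+1)}.$$

*Regret of the policy.* The policy uses the cutoff at level $u_1$ and the matrix $W$ of Lemma 8 with $r=m$. Its working model is $y=X+Z$ with $X\sim N(0,W^{-1}-I)$. Let $N(\mu_t,1+v_t)$ be the predictive law of $y_t$ in this model. The numbers $v_t\ge0$ are deterministic. We first show that $\max_{t>\log n}v_t\to0$.

Fix $\ell$, and let $A$ now be the average of the previous $\ell$ entries. For $t>m\ell$, predict $X_t$ by applying the filter $I-(I-A)^m$ to $y$. The noise contributes at most $4^m/\ell$ to the mean squared error. The remaining error is $((I-A)^mX)_t$, a fixed finite combination of entries of $D^mX$. Since $W^{-1}-I\preceq\Gamma^{-1}$, we have $\operatorname{Cov}(D^mX)\preceq s_J^{2m}I$, and $s_J\to0$. Hence $v_t\le4^m/\ell+o(1)$ uniformly in $t>m\ell$. As $\ell$ is arbitrary, the claim follows.

By the chain rule, the left side of (9) at $x=\theta$ is at least $\sum_t\mathbb E_\theta(\mu_t-\theta_t)^2/(1+v_t)$. On $\Theta_2$ we have $\|D^m\theta\|^2\le C^2n^{1-2m}$. By (9) and (4), the regret is at most
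$$(1+o(1))\Big(u_1+\frac{4m^2}{2m+1}\Big)N+O(\log n)=(2m+o(1))N.$$

*Batch upper bound.* Following Pinsker, use the cutoff at level $u_2$ and the estimator $(I-W^{1/2})y$. Its squared bias is $\theta^\top W\theta\le(u_2+o(1))N$. By (8), its variance is at most $m+1+N\int_0^1(1-x^m)^2dx$. These bounds sum to $(\frac m{m+1}+o(1))N$.

*Lower bounds.* For the online problem, use the cutoff at any level $u>u_1$ and take $\tau_j^2=(J/j)^{2m}-1$. Then
$$2\sum_j\alpha_j^2\sim u_1N,\qquad \mathcal I_{X_\tau}(1)=2\sum_j\log(1+\tau_j^2)\sim2mN.$$
For the batch problem, use any level $u>u_2$ and take $\tau_j^2=(J/j)^m-1$. Then
$$2\sum_j\alpha_j^2\sim u_2N,\qquad \mathcal M_{X_\tau}(1)=2\sum_j\frac{\tau_j^2}{1+\tau_j^2}\sim\frac m{m+1}N.$$

In both cases $\mathcal I_{X_\tau}(1)=O(N)$, the $\alpha_j$ are bounded, and $\|D^mX_\tau\|^2\le s_J^{2m}\sum_j\alpha_j^2|\xi_j|^2$. Bernstein's inequality, (4) and (5) give $\mathbb P(X_\tau\notin\Theta_2)\le e^{-\Omega(\rho)}$. So $X'=X_\tau\mathbf 1\{X_\tau\in\Theta_2\}$ satisfies $\mathbb E\|X_\tau-X'\|^2\to0$. Lemmas 6 and 7 then show that the two displayed values are lower bounds on $\Theta_2$, up to $o(\rho)$.

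Letting $u$ decrease to $u_1$ and $u_2$ respectively, we conclude from (4) that
$$\kappa_{k,2}=\frac{2m}\pi\Big(\frac\pi{u_1}\Big)^a,\qquad \beta_{k,2}=\frac m{\pi(m+1)}\Big(\frac\pi{u_2}\Big)^a.$$
The first is the stated constant. Since $u_1/u_2=2m+2$, their ratio is $(2m+2)^{1-a}$. ∎

*Proof of Proposition 5.* Fix $\varepsilon>0$ and cover the interval of radii by a finite geometric grid with ratio $1+\varepsilon$. Apply Lemma 7 to all the resulting classes, and round each radius up to the grid. By Proposition 1, the regret on each original class is at most $((1+\varepsilon)\kappa_{k,p}+o(1))\rho_n$. Letting $\varepsilon$ tend to zero slowly enough with $n$ completes the proof. ∎
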